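# Two Hops or Logarithmically Many: Resilient Consensus in Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far messages must be relayed for resilient consensus in a typical undirected network of nearly the smallest possible degree. The number $f$ of adversaries is fixed, and all statements on random networks hold with probability tending to one as the number $n$ of agents grows. In a random regular network of any fixed degree $d\ge 2f+1$, the multi-hop weighted mean subsequence reduced (MW-MSR) algorithm succeeds with two hops. It does so even against Byzantine agents, and it converges in polynomial time. At the minimum degree $d=2f$, with $f\ge2$, the number of hops needed against malicious agents is
$$\frac{f\ln n+\ln\ln n}{(f+1)\ln(2f-1)}+O(1).$$
The lower bound holds for every memoryless, time-invariant update rule that keeps the normal states within their initial range. We also construct, for each $f\ge2$, arbitrarily large $2f$-regular networks in which two hops suffice, and we show that one hop cannot suffice at this degree when $n>f^2+f+1$.

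## I. Introduction

Agents in a network often have to agree on a value although some of them transmit false data. Two kinds of adversaries are commonly considered. A Byzantine agent may tell each neighbor something different, whereas a malicious agent broadcasts one message to all of them.

The requirements on an undirected network are known when information may travel arbitrarily far. Tolerating $f$ Byzantine agents requires connectivity $2f+1$ [1]. Binary consensus with $f$ malicious agents is possible exactly when the minimum degree is at least $2f$ and the connectivity is at least $\lfloor 3f/2\rfloor+1$ [2]. Mean subsequence reduced (MSR) algorithms use only the values of direct neighbors, and they need a stronger property called robustness [3].

Relaying over $l$ hops lies between these extremes. Su and Vaidya [4] studied it for Byzantine agents. Yuan and Ishii [5] treated malicious agents and showed that the MW-MSR algorithm succeeds on graphs that are $(f+1,f+1)$-robust with $l$ hops. They also showed that such graphs have minimum degree at least $2f$. As an example with all degrees equal to $2f$, they gave the cycle, for which $f=1$ and about $n/2$ hops suffice.

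This example suggests a question: *how many hops does a typical network need at the degree bound, and how many does it need just above the bound?* The closest result that we know concerns one hop. Zhang, Fata, and Sundaram [6] proved that $r$-robustness and minimum degree $r$ have the same threshold in Erdős–Rényi graphs. The average degree at that threshold grows like $\ln n$. We know of no earlier analysis of multi-hop robustness in random networks.

We answer the question for random regular networks, with $f$ and the degree fixed.

1. For degree at least $2f+1$, two hops suffice with high probability, even against $f$ Byzantine agents (Theorem 4.1). Thus almost all $(2f+1)$-regular networks attain the connectivity bound of [1], with a bounded number of messages per node and iteration.
2. For degree $2f\ge4$, we determine the required number of hops up to an additive constant (Theorem 5.1). It is asymptotically the fraction $f/(f+1)$ of the diameter, which is $\log_{2f-1}(n\ln n)+O(1)$ [7].

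One additional link per node therefore replaces a logarithmic relay range by two hops. The logarithmic cost can also be avoided by design, as we show by an explicit construction. Our probabilistic arguments build on the cut counting of [8] and the neighborhood growth method of [7]. The impossibility proof uses indistinguishable executions, as in [2], [4].

The paper is organized as follows. Sections II and III describe the model and the algorithm. Sections IV and V treat networks above and at the degree bound, respectively. Section VI discusses designed networks, and Section VII concludes. Two longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected $d$-regular graph on $n$ nodes, and put $b=d-1$. For $S\subset\mathcal V$, let $e(S)$ be the number of edges inside $S$. Let $B(S)$ be the set of nodes of $S$ having a neighbor outside $S$. Paths ending at node $i$ are *independent* if any two share only $i$.

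We write $\mathcal G_{n,d}$ for a uniformly random such graph, with $dn$ even. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to one as $n\to\infty$. Constants may depend on $d$ and $f$.

We use the pairing model [9]. Each node has $d$ *points*, and the $dn$ points are paired uniformly at random. The pairs can be revealed one at a time in any adaptive order. The resulting multigraph is simple with probability bounded away from zero, and conditioned on this it is $\mathcal G_{n,d}$. Hence a.a.s. statements carry over to $\mathcal G_{n,d}$.

For a binomial variable $Z$ with mean $\mu$, we use the Chernoff bounds
$$\Pr(Z\ge y)\le(e\mu/y)^y,\qquad \Pr(Z\le\mu/2)\le e^{-\mu/8}.$$

**Lemma 2.1.** Fix $d\ge3$ and $\eta>0$. There are $c_0=c_0(d)>0$ and $\epsilon=\epsilon(d,\eta)>0$ such that $\mathcal G_{n,d}$ a.a.s. has the following properties.

- (P1) It is $d$-connected.
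- (P2) At least $c_0|S|$ edges leave each set $S$ with $|S|\le n/2$.
- (P3) If $|S|\le\sqrt{\ln n}$, then $e(S)\le|S|$.
- (P4) If $|S|\le\epsilon n$, then $e(S)\le(1+\eta)|S|$.
- (P5) For every $h\ge1$, the ball of radius $h$ around $v$ induces a tree for all but at most $b^{3h}(\ln n)^{1/4}$ nodes $v$.

*Proof:* See [9] for (P1) and [8] for (P2). The other properties are also standard. The expected number of $s$-sets spanning at least $m$ pairs is at most
$$\binom ns2^{ds}(s/n)^m\le(e2^d)^s(s/n)^{m-s}.$$
Summing over $s$ with $m=s+1$ gives (P3). Summing with $m=\lfloor(1+\eta)s\rfloor+1$ gives (P4) if $e2^d\epsilon^\eta\le1/2$.

For (P5), we may assume $b^{3h}\le n$. Exploring a ball reveals $O(b^h)$ pairs, and each hits a previously seen node with probability $O(b^h/n)$. The expected number of exceptional nodes is thus $O(b^{2h})$. Apply Markov's inequality and sum over $h$. ∎

### B. Multi-hop Communication and Threat Model

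We follow the synchronous model of [5]. The nodes are divided into a normal set $\mathcal N$ and an unknown adversary set $\mathcal A$ with $|\mathcal A|\le f$. This is the *$f$-total model*.

At time $k$, each normal node $i$ broadcasts its state $x_i[k]\in\mathbb R$. It also relays, unchanged, each value that has traveled fewer than $l$ hops. Node $i$ thus obtains a collection $\mathcal M_i[k]$ consisting of its own state and one value for each path of at most $l$ hops ending at $i$. Each value is labeled by its path.

**Definition 2.1.** A *malicious* node chooses its announced state and each relayed value arbitrarily, but sends the same choices to all neighbors. A *Byzantine* node may make different choices for different neighbors.

As in [5], adversaries cannot alter path labels. As in [2], a missing value is replaced by a fixed default, so silence is a special case of sending a false value.

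### C. Resilient Asymptotic Consensus

Normal nodes update by a rule
$$x_i[k+1]=g_i(\mathcal M_i[k]).\tag{1}$$
In our lower bounds, the functions $g_i$ are arbitrary and may depend on the whole graph.

**Definition 2.2.** A rule achieves *resilient asymptotic consensus* if the following hold for all initial states, adversary sets, and adversary behaviors.

1. Safety: The normal states remain between the smallest and largest initial normal states.
2. Agreement: The normal states converge to a common limit.

We denote by $\Delta[k]$ the difference between the largest and smallest normal states at time $k$.

## III. The MW-MSR Algorithm and Robustness with Multi-hop Communication

A *cover* of a set of messages received by node $i$ is a subset of $\mathcal V\setminus\{i\}$ that meets all their paths. In the MW-MSR algorithm [5], node $i$ sorts the values larger than $x_i[k]$. Starting from the largest, it discards as many as it can while the discarded messages have a cover of size at most $f$. It treats the smaller values symmetrically. It then takes the average of the remaining values, including its own.

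We use two consequences of this rule.

- (M1) Every retained value lies in the current range of the normal states, since $\mathcal A$ covers all messages outside this range.
- (M2) If $f+1$ independent paths deliver values at most $c$, then some retained value is at most $c$. Indeed, either $x_i[k]\le c$, or these messages cannot all be discarded. The same holds for values at least $c$.

**Definition 3.1** ([5])**.** A node $i\in S$ is *reachable in $S$* with $l$ hops with respect to $F\subset\mathcal V$ if it has $f+1$ independent paths of at most $l$ hops that start outside $S$ and have no internal node in $F$.

The graph is *$(f+1,f+1)$-robust with $l$ hops* if, for every $F$ with $|F|\le f$ and all nonempty disjoint sets $\mathcal V_1,\mathcal V_2$, either all nodes of one of the sets are reachable in it, or the two sets together have at least $f+1$ reachable nodes.

The next lemma is the sufficiency argument of [5, Theorem 5.1]. We include its proof because we need this form of it.

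**Lemma 3.1.** Suppose that, whenever $|\mathcal A|\le f$ and two disjoint sets each contain a normal node, some normal node is reachable in one of them with $l$ hops with respect to $\mathcal A$. Then the $l$-hop MW-MSR algorithm achieves resilient asymptotic consensus under the $f$-total malicious model. In particular, this holds if $\mathcal G$ is $(f+1,f+1)$-robust with $l$ hops.

*Proof:* Safety follows from (M1). Let $\alpha>0$ be a lower bound on the averaging weights, and normalize the normal range at time $k$ to $[0,1]$. Let $\mathcal V_1(t)$ and $\mathcal V_2(t)$ consist of the nodes whose announced states at time $k+t$ are above $1-\alpha^t/2$ and below $\alpha^t/2$, respectively.

By (M1) and (M2), a normal node that is outside $\mathcal V_a(t)$, or reachable in it, is outside $\mathcal V_a(t+1)$. One of the two sets therefore loses all its normal nodes within $n$ steps. Hence $\Delta[k+n]\le(1-\alpha^n/2)\Delta[k]$. ∎

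**Definition 3.2.** The *relay range* $\ell_f(\mathcal G)$ is the least $l$ for which the MW-MSR algorithm achieves resilient asymptotic consensus under the $f$-total malicious model.

## IV. Networks above the Degree Bound

In this section, $f\ge1$ and $d\ge2f+1$ are fixed.

### A. Reachability with Two Hops

Call a node of $S$ *open* if at least $f+1$ of its neighbors lie outside $S$ or in $B(S)$. Where the graph is locally a tree, these neighbors provide independent paths of at most two hops. The following expansion property is proved in Appendix A.

**Lemma 4.1.** There is $\delta>0$ such that a.a.s. every nonempty set $S$ in $\mathcal G_{n,d}$ with $|S|\le n/2$ has more than $\delta|S|$ open nodes.

We next account for adversaries and short cycles. Put $K=\sqrt{\ln n}-f-1$.

**Lemma 4.2.** A.a.s. the following holds in $\mathcal G=\mathcal G_{n,d}$. Let $|X|,|F|\le f$, and let $S\subset\mathcal V\setminus X$ have size $s$ with $1\le s\le n/2$. Then, in the graph $\mathcal G-X$, some node is reachable in $S$ with two hops with respect to $F$. If $s>K$, there are at least $\delta s/2$ such nodes.

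*Proof:* An open node is reachable if its ball of radius two induces a tree and misses $X\cup F$. By (P5), this excludes only $O((\ln n)^{1/4})$ nodes. Lemma 4.1 therefore settles the case $s>K$.

Let $s\le K$. If $s=1$, the node has at least $d-f\ge f+1$ neighbors outside $X$.

Suppose that $s\ge2$ and $(d,f)\ne(3,1)$. By (P3), the set $S\cup X$ spans at most $s+f$ edges. Hence at least $ds-e(S)-(s+f)$ edges go from $S$ to the outside of $S\cup X$. We have $d-f-1\ge\max\{f,2\}$. Moreover, $e(S)\le1$ if $s=2$, and $e(S)\le s$ if $s\ge3$. In both cases the number of these edges exceeds $fs$, so some node is reachable with one hop.

Finally, let $(d,f)=(3,1)$, and suppose that no node of $S$ has two neighbors outside $S\cup X$. Take a component $D$ of the subgraph induced by $S\cup X$ that meets $S$. Each of its nodes in $S$ has degree at least two in $D$. By (P3), $D$ is a cycle, possibly with one attached path ending at the node of $X$.

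At most one node of the cycle belongs to $X$ or has degree three in $D$. The cycle thus contains adjacent nodes $u,v\in S$, each with a neighbor outside $S\cup X$. These two neighbors are distinct by (P3). Since $|F|\le1$, we may assume $v\notin F$. Then $u$ has one direct path and one path through $v$. ∎

### B. Consensus Analysis

We can now prove the first main result.

**Theorem 4.1.** Fix $f\ge1$ and $d\ge2f+1$. There is a constant $c$ such that $\mathcal G_{n,d}$ a.a.s. has the following properties.

1. It is $(f+1,f+1)$-robust with two hops.
2. The two-hop MW-MSR algorithm achieves resilient asymptotic consensus under the $f$-total Byzantine model. Moreover, for $0<\xi\le1/2$,
$$\Delta[k]\le\xi\,\Delta[0]\qquad\text{whenever } k\ge n^c\ln(1/\xi).$$

*Proof:* 1) Suppose that $\mathcal V_1,\mathcal V_2,F$ violate Definition 3.1, with $|\mathcal V_1|\le n/2$. Let $X$ be the set of reachable nodes of $\mathcal V_1$. Then $|X|\le f$, and $S=\mathcal V_1\setminus X$ is nonempty. Lemma 4.2 gives a node of $S$ that is reachable in $\mathcal V_1$, a contradiction.

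2) Safety follows from (M1). A node holds at most $d^2+1$ values, so all weights are at least $\alpha=1/(d^2+1)$. Normalize the normal range at time $k$ to $[0,1]$, and put
$$S_t=\{i\in\mathcal N: x_i[k+t]>1-\alpha^t/2\}.$$
Reflecting the values if necessary, we may assume $|S_0|\le n/2$.

As in Lemma 3.1, $S_{t+1}\subset S_t$. Paths in $\mathcal G-\mathcal A$ deliver true normal states, so $S_{t+1}$ also omits every node that is reachable in $S_t$ within $\mathcal G-\mathcal A$.

Apply Lemma 4.2 with $X=\mathcal A$ and $F=\emptyset$. At each step, $|S_t|$ shrinks by a factor $1-\delta/2$ while it exceeds $K$, and by at least one afterwards. Thus $S_T=\emptyset$ for some $T=O(\ln n)$ independent of $k$. We obtain
$$\Delta[k+T]\le(1-\alpha^T/2)\Delta[k],$$
where $\alpha^T=n^{-O(1)}$. ∎

**Remark 4.1.** Lemma 4.2 also shows that the graph is a.a.s. $(f+1)$-strictly robust with two hops under the $f$-total model. This means that, after deleting any set of at most $f$ nodes, one of any two nonempty disjoint sets has a reachable node. By [10, Theorem 13], the algorithm then also converges under the asynchronous updates with bounded delays considered there.

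**Remark 4.2.** For $d=2f+1$, the one-hop algorithm fails if the nodes can be split into two nonempty parts in which every node has most of its neighbors on its own side. Such partitions exist a.a.s. for $d=3$ and $d=5$; see [11]. Hence $\ell_f(\mathcal G_{n,2f+1})=2$ a.a.s. for $f=1,2$. For larger $f$, we claim only the upper bound.

## V. Networks at the Degree Bound

In this section, $d=2f$. In the statements on random graphs we assume $f\ge2$, and we put
$$L=\frac{f\ln n+\ln\ln n}{(f+1)\ln b},\qquad\text{so that}\qquad b^{(f+1)L}=n^f\ln n.\tag{2}$$

### A. An Obstruction to Consensus

A *star* is a set $T$ consisting of a node and $f$ of its neighbors. For $v\in T$, let $R_v$ be the set of nodes outside $T$ joined to $v$ by a path of at most $l$ hops containing no other node of $T$. The star is *hidden* if $\bigcap_{v\in T}R_v=\emptyset$. A hidden star remains hidden when $l$ is decreased.

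**Lemma 5.1.** Let $f\ge1$. If a $2f$-regular graph has a hidden star, then no $l$-hop rule (1) achieves resilient asymptotic consensus under the $f$-total malicious model.

*Proof:* Write $T=\{i\}\cup F$, and let $F'$ consist of the other $f$ neighbors of $i$. Let $F$ be malicious. Give node $i$ the state $0$ and all other normal nodes the state $1$. The nodes of $F$ announce $0$. They relay a value unchanged if its path meets $F'$, and replace it by $0$ otherwise.

Compare this with an execution in which $F'$ is malicious and makes the same broadcasts as above, while all other nodes are normal with state $0$. A path to $i$ that meets $F'$ delivers the same value in both executions, namely the value broadcast by its last node in $F'$. Any other path enters $i$ from $F$ and delivers $0$ in both. Safety in the second execution forces $x_i[1]=0$.

Now let $j\notin T$, and choose $v\in T$ with $j\notin R_v$. Consider an execution in which the $f$ nodes of $T\setminus\{v\}$ are malicious and repeat their original broadcasts, while all other nodes are normal with state $1$. A path to $j$ that misses $T$ delivers $1$, as it did originally. On any other path of at most $l$ hops to $j$, the last node in $T$ is not $v$, so the delivered value is again the original one. Safety forces $x_j[1]=1$.

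The original states are thus unchanged, and the attack can be repeated forever. ∎

**Lemma 5.2.** For a sufficiently large integer $C$ and $l=\lfloor L\rfloor-C$, the graph $\mathcal G_{n,2f}$ a.a.s. has a hidden star.

*Proof:* We work in the pairing model. To *explore from* $v\in T$ means to determine $R_v$ by breadth-first search in the graph without $T\setminus\{v\}$. In round $t=1,\dots,l$, we reveal the partners of the unpaired points at distance $t-1$ from $v$. This round reveals at most $db^{t-1}$ pairs. Put $q=2db^l/n$.

*Step 1: Avoiding a given set.* Suppose that $o(n)$ pairs, called *old*, have been revealed, and that none joins $v$ to a node outside $T$. Let $Y$ be a given set of $o(n)$ nodes outside $T$. We claim that, conditionally on the old pairs,
$$\Pr(R_v\cap Y=\emptyset)\ge e^{-q|Y|}.\tag{3}$$

For an unpaired point $p$, let $r(p)\le\infty$ be the distance from its node to $Y$ along old pairs. Then
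$$\sum_p b^{-r(p)}\le d|Y|.\tag{4}$$
To see this, start at a uniformly chosen point of a node $y\in Y$. Stop if the current point is unpaired. Otherwise, cross its pair and choose uniformly one of the other $b$ points of the node reached. This walk stops at a given unpaired point at distance $r$ with probability at least $b^{-r}/d$. Summing over the points and over $y$ gives (4).

If $R_v$ meets $Y$, take a shortest path from $v$ to $Y$ avoiding $T\setminus\{v\}$. Its first edge is new. If its last new edge is the $t$th one, then this edge was revealed in round $t$, with a partner in
$$P_t=\{p:r(p)\le l-t\}.$$
We have $|P_t|=o(n)$. Each partner revealed in round $t$ therefore avoids $P_t$ with conditional probability at least $\exp(-2|P_t|/(dn))$. Finally, by (4),
$$\frac2n\sum_{t=1}^l b^{t-1}|P_t|\le\frac2n\sum_p b^{l-r(p)}\le q|Y|.$$
This proves (3).

*Step 2: Repeated trials.* We make $\lfloor n^{1/(2f+2)}\rfloor$ trials. Each reveals $O(b^l)$ pairs, so by (2) the total is $o(n)$.

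In a trial, choose a node with no revealed pair and reveal the partners of $f$ of its points. With probability $1-o(1)$, they lie in $f$ further distinct untouched nodes, giving a star $T=\{v_0,\dots,v_f\}$. Otherwise, abort the trial. Next explore from $v_1,\dots,v_f$ in turn, aborting if a revealed partner belongs to $T$. This has probability $O(b^l/n)=o(1)$.

Let $Y=R_{v_1}\cap\dots\cap R_{v_f}$. Applying (3) successively to a single node shows that this node belongs to $Y$, with no abort, with probability at most $q^f$. By Markov's inequality, with probability at least $1/2$ there is no abort and $|Y|\le4nq^f$.

In that case, explore from $v_0$. By (3), the star is hidden with conditional probability at least $\exp(-4nq^{f+1})$. For large $C$, (2) gives
$$4nq^{f+1}\le4(2db^{-C})^{f+1}\ln n\le\frac{\ln n}{4f+4}.$$
Each trial thus succeeds with probability at least $\frac12n^{-1/(4f+4)}$, whatever happened before. A.a.s. some trial succeeds. ∎

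### B. Reachability with Many Hops

For the upper bound, we first show that a set with few reachable nodes has a small boundary.

**Lemma 5.3.** Let $\mathcal G$ be $2f$-regular and satisfy (P5). Let $j\ge1$, $l\ge2j+1$, and $|F|\le f$. If at most $f$ nodes are reachable in $S$ with $l$ hops with respect to $F$, then
$$|B(S)|\le b^{1-j}|S|+O\big(b^{6j}(\ln n)^{1/4}\big),\tag{5}$$
where the implied constant depends only on $f$.

*Proof:* Discard from $B(S)$ the reachable nodes and the nodes whose ball of radius $2j+1$ meets $F$ or does not induce a tree. The second term of (5) bounds their number.

For a remaining node $v$, the ball consists of $2f$ branches. At most $f$ of them contain a node outside $S$, so some branch lies entirely in $S$. This branch has $b^{j-1}$ nodes at depth $j$. Its nodes at depths $1,\dots,2j$ are not in $B(S)$. Hence $v$ is the only node of $B(S)$ within distance $j$ of any of those $b^{j-1}$ nodes. Different nodes $v$ therefore give disjoint subsets of $S$ of size $b^{j-1}$. ∎

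The next lemma handles sets with a small complement. It is proved in Appendix B.

**Lemma 5.4.** For a sufficiently large integer $C$ and $l=\lceil L\rceil+C$, the following holds a.a.s. in $\mathcal G_{n,2f}$. For every $W$ with $f+1\le|W|\le n^{7/8}$, at least $f+1$ nodes outside $W$ each have $f+1$ independent paths of at most $l$ hops from $W$.

### C. Consensus Analysis

The second main result follows from these lemmas.

**Theorem 5.1.** Fix $f\ge2$. There is an integer $C$ such that $\mathcal G_{n,2f}$ a.a.s. has the following properties.

1. For $l\le\lfloor L\rfloor-C$, no $l$-hop rule (1) achieves resilient asymptotic consensus under the $f$-total malicious model.
2. For $l\ge\lceil L\rceil+C$, the graph is $(f+1,f+1)$-robust with $l$ hops.

In particular, a.a.s.
$$\ell_f(\mathcal G_{n,2f})=\frac{f\ln n+\ln\ln n}{(f+1)\ln(2f-1)}+O(1).$$

*Proof:* *(Necessity)* Statement 1) follows from Lemmas 5.1 and 5.2.

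*(Sufficiency)* Suppose that $\mathcal V_1,\mathcal V_2,F$ violate Definition 3.1. Each of the two sets then has at most $f$ reachable nodes and at least one node that is not reachable.

We claim that if $|\mathcal V_a|\le n/2$, then $|F|=f$ and $F$ is a proper subset of $\mathcal V_a$. By (P2), $|B(\mathcal V_a)|\ge c_0|\mathcal V_a|/d$. Apply (5) with a constant $j$ such that $b^{1-j}\le c_0/(2d)$. We obtain $|\mathcal V_a|=O((\ln n)^{1/4})$, which is less than $l$ for large $n$.

Let $v\in\mathcal V_a$ be a node that is not reachable. By (P1) and Menger's theorem, it has $2f$ independent paths from outside $\mathcal V_a$ whose internal nodes lie in $\mathcal V_a$. These paths have at most $l$ hops, so at least $f$ of them must have an internal node in $F$. This proves the claim.

The two sets are disjoint, so at least one has size at most $n/2$, and they cannot both contain $F$. We may thus assume that $F\subsetneq\mathcal V_1$ and $|\mathcal V_2|>n/2$. Put $W=\mathcal V\setminus\mathcal V_2$. Then $F\subset W$ and $f+1\le|W|<n/2$.

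Apply (5) to $\mathcal V_2$ with $j=\lfloor\frac17\log_bn\rfloor$. This is allowed because $L\ge\frac23\log_bn$. Together with (P2), it gives
$$c_0|W|\le d|B(\mathcal V_2)|=O\big(n^{6/7}(\ln n)^{1/4}\big).$$
Hence $|W|\le n^{7/8}$ for large $n$, and Lemma 5.4 applies. Shorten each path that it provides so that it starts at its last node in $W$. No internal node then belongs to $F$. Thus $\mathcal V_2$ has $f+1$ reachable nodes, a contradiction.

The formula for $\ell_f$ follows from the two statements and Lemma 3.1. ∎

## VI. Discussions on Designed Networks

Lemma 5.1 shows that a short relay range at degree $2f$ requires short cycles. If an edge $uv$ lies on no cycle of length at most $2l+1$, then $R_u\cap R_v=\emptyset$ for any star containing $u$ and $v$. Such a star is hidden. In particular, the $\lceil(n-1)/2\rceil$ hops shown in [5] to suffice for the cycle are necessary for every rule (1).

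We now determine the smallest relay range that large $2f$-regular networks can have. The lower bound uses the familiar perimeter argument from bootstrap percolation.

**Proposition 6.1.** If $\mathcal G$ is $2f$-regular and $n>f^2+f+1$, then $\ell_f(\mathcal G)\ge2$.

*Proof:* Start with a star $\{i\}\cup F$. At most $2f^2$ edges leave it. Repeatedly add a node having at least $f+1$ neighbors in the current set. Each addition removes at least two from the number of outgoing edges. The final set $W$ therefore has at most $f^2+f+1$ nodes, and $W\ne\mathcal V$.

Let $F$ be malicious and always announce $0$. Let $i$ start at $0$ and all other normal nodes at $1$. Under the one-hop algorithm, node $i$ stays at $0$, and the nodes outside $W$ stay at $1$. ∎

For the upper bound, arrange $m$ cliques of size $2f-1$ in a ring. We call them *columns*, and write $(a,t)$ for the node in row $a$ of column $t$. Join $(a,t)$ to $(a,t\pm1)$, with $t$ taken modulo $m$. The resulting graph $\mathcal P_{f,m}$ is $2f$-regular. For $f=1$ it is the cycle.

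**Proposition 6.2.** For $f\ge2$ and $m\ge5$, we have $\ell_f(\mathcal P_{f,m})\le2$.

*Proof:* Suppose that $\mathcal A,\mathcal V_1,\mathcal V_2$ violate the hypothesis of Lemma 3.1 with $l=2$. Put $\mathcal A_r=\mathcal A\cap\mathcal V_r$, and assume $|\mathcal A_1|\le|\mathcal A_2|$. Call a column *$r$-occupied* if it contains a normal node of $\mathcal V_r$.

Suppose that exactly one of two adjacent columns is $r$-occupied, and take a normal node of $\mathcal V_r$ in it. Each row whose two nodes avoid $\mathcal A_r$ supplies this node with a path of at most two hops from outside $\mathcal V_r$. These paths are independent and have no internal node in $\mathcal A$. There are at most $f$ of them, so
$$\text{the two columns contain at least } f-1 \text{ nodes of }\mathcal A_r.\tag{6}$$

*Case 1: $|\mathcal A_1|\le f-2$.* By (6), every column is $1$-occupied. Take a normal node $u\in\mathcal V_2$, in column $t$. Let $p$ be the number of nodes of this column outside $\mathcal V_1$. Since the column is $1$-occupied, $p\le f$. Let $p'$ be the number of neighbors of $u$ in $\mathcal V_2$ that lie in the two adjacent columns. Since $u$ has at least $f$ neighbors in $\mathcal V_2$, we have $p+p'\ge f+1$.

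At least $f-1$ rows meet $\mathcal V_1$ in column $t$, so one of them, say row $a$, avoids $\mathcal A_1$. The normal node $(a,t)$ has $p$ direct paths within its column. It has one more path within each of the $p'$ adjacent columns counted above. It is thus reachable, a contradiction.

*Case 2: $|\mathcal A_1|\ge f-1$.* Then $f=2$ and $|\mathcal A_1|=|\mathcal A_2|=1$. By (6), either all or none of the columns avoiding $\mathcal A_r$ are $r$-occupied.

If none is, then $\mathcal V_r$ lies in one column. A normal node of $\mathcal V_r$ then has two direct paths along its row. It has a third path from or through the remaining node of its column outside $\mathcal A_r$. This is impossible.

Hence all columns avoiding $\mathcal A$ are both $1$- and $2$-occupied. Since $m\ge5$, two of them are adjacent. In the first, some $\mathcal V_r$ has exactly one node. This node has two direct paths within its column and a third path from the second column, again a contradiction. ∎

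## VII. Conclusion

We have studied the relay range of random regular networks for a fixed number $f$ of adversaries. At degree at least $2f+1$, two hops a.a.s. suffice, even against Byzantine agents. At degree $2f\ge4$, the range needed against malicious agents is logarithmic. We determined it up to an additive constant, and no rule of the form (1) can improve on the MW-MSR algorithm by more than a constant number of hops. Rings of cliques show that two hops remain possible at this degree. Our lower bound does not cover algorithms with memory, and we have not treated the $f$-local model.

## Appendix A: Proof of Lemma 4.1

Let $H$ denote the binary entropy function, with natural logarithms. Suppose that $S$ has size $s\le n/2$ and at most $\delta s$ open nodes. Put $B=B(S)$ and $I=S\setminus B$. Let $m=tds$ be the number of edges leaving $S$.

A node of $S$ that is not open has at least $d-f$ neighbors in $I$. Hence $d|I|\ge(d-f)(1-\delta)s$ and $m\le f|B|+d\delta s$. It follows that
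$$|B|\le(f/d+\delta)s,\qquad t\le f^2/d^2+2\delta.\tag{7}$$
Here $f^2/d^2=1/9$ for $d=3$, and $f^2/d^2<1/4$ for $d\ge4$. For small $\delta$, we obtain $e(S)=d(1-t)s/2>5s/4$. By (P4) with $\eta=1/4$, it remains to exclude $\epsilon n\le s\le n/2$.

*Step 1: The probability of a prescribed cut.* In the pairing model, call a point of $S$ a *cut point* if its partner is outside $S$. Let $\pi$ be the probability that a given set $Q$ of $m$ points is exactly the set of cut points of a given $s$-set. When the parities permit this event,
$$\pi=\binom{d(n-s)}m\frac{m!\,(ds-m-1)!!\,(d(n-s)-m-1)!!}{(dn-1)!!}.$$
Put $\rho=s/(n-s)\in(0,1]$. Stirling's formula gives $\ln\big(\binom ns\pi\big)=s\phi(\rho)+O(\ln n)$, where
$$\phi(\rho)=\frac d2\Big(\frac{H(\rho t)}\rho-H(t)\Big)-\frac{d-2}2\Big(\frac{1+\rho}{\rho}\ln(1+\rho)-\ln\rho\Big).$$
Differentiating with $t$ fixed yields
$$2\rho^2\phi'(\rho)=d\ln(1-\rho t)+(d-2)\ln(1+\rho).$$
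The right-hand side is concave in $\rho$ and vanishes at $0$. At $1$ it equals $\ln\big((2-2t)^d/4\big)$. This is positive for small $\delta$ by (7), since $(16/9)^3>4$ and $(3/2)^4>4$. Thus $\phi(\rho)\le\phi(1)=-(d-2)\ln2$, and
$$\binom ns\pi\le n^{O(1)}2^{-(d-2)s}.\tag{8}$$

*Step 2: The case $(d,f)\ne(3,1)$.* By (7), the cut points lie on at most $(f/d+\delta)s$ nodes. The number of possible sets $Q$ is therefore at most
$$e^{sH(f/d+\delta)}\,2^{(f+d\delta)s}.$$
We have $H(f/d)<\ln2$ and $f+1\le d-2$. For small $\delta$, the product of this bound and (8) is exponentially small in $n$. Summing over $s$ and $m$ finishes this case.

*Step 3: The case $(d,f)=(3,1)$.* Let $B'$ consist of the nodes of $B$ that are neither open nor adjacent to an open node, and put $j=|B'|$. Each node of $B'$ has one cut point and two neighbors in $I$. These $2j$ neighbors are distinct, because none of them is open. Thus $y=j/s\le1/3$. There are at most $6\delta s$ other cut points.

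There are at most $\binom sj3^je^{3sH(2\delta)}$ choices of $B'$ and $Q$. Given the cut points, the other $3s-m$ points of $S$ are paired uniformly. The probability that the $2j$ remaining points of $B'$ have partners in distinct nodes outside $B'$ is at most
$$\prod_{k=0}^{2j-1}\frac{3(s-j-k)}{3s-m-2k-1}.$$
Replacing $m$ by $j$ changes each factor by a factor $1+O(\delta)$. By Stirling's formula, the number of choices times this probability is at most $n^{O(1)}e^{s(g(y)+\beta(\delta))}$. Here $\beta(\delta)\to0$ as $\delta\to0$, and
$$g(y)=y\ln\frac3y-(1-3y)\ln(1-3y)+\frac{3-5y}2\ln\Big(1-\frac{5y}3\Big)-\frac{3-y}2\ln\Big(1-\frac y3\Big).$$
We have
$$g'(y)=\ln\frac3y+3\ln(1-3y)-\frac52\ln\Big(1-\frac{5y}3\Big)+\frac12\ln\Big(1-\frac y3\Big),$$
$$g''(y)=-\frac1y-\frac9{1-3y}+\frac{25}{6-10y}-\frac1{6-2y}<0.$$
Direct evaluation gives $g(0.24)<0.62$ and $|g'(0.24)|<0.06$. By concavity, $g<0.64<\ln2$ on $[0,1/3]$. For small $\delta$, multiplication by (8) again gives an exponentially small bound. Summing over $s$, $m$, and $j$ completes the proof. ∎

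## Appendix B: Proof of Lemma 5.4

Call a node outside $W$ a *center* of $W$ if it has $f+1$ independent paths of at most $l$ hops from $W$. Call an integer $w$ *admissible* if
$$w=f+1\qquad\text{or}\qquad2d(f+1)\le w\le n^{0.9/(f+1)}.$$
We show that a.a.s. every set of admissible size $w$ has at least $w^{f+1}\ln n$ centers.

This implies the lemma. Given $W$ with $f+1\le|W|\le n^{7/8}$, take a subset of the largest possible admissible size. For large $n$, this subset has more than $|W|+f$ centers, so at least $f+1$ of them lie outside $W$.

Fix $W$ of admissible size $w$, and put
$$\sigma=\frac1{2(f+1)},\qquad\kappa=\frac1{40(f+1)}.$$

*Step 1: Growing disjoint trees.* The nodes of $W$ are roots, and their points form generation $0$. In round $t=1,\dots,l-1$, reveal one by one the partners of the still unpaired points of generation $t-1$. If a partner belongs to a new node, attach this node to the corresponding tree and put its other $b$ points in generation $t$. Otherwise, call the pair a *collision*.

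By (2), the trees contain $O(wb^l)\le n^{1-4\kappa+o(1)}$ nodes. Each revealed pair is thus a collision with conditional probability at most $n^{-3\kappa}$. Round $t$ reveals at most $dwb^{t-1}$ pairs. By the Chernoff bound, except with probability $l\,n^{-3w}$, every round $t$ has at most
$$3w/\kappa+dwb^{t-1}n^{-\kappa}\tag{9}$$
collisions.

Give an unpaired point of generation $t$ the weight $b^{-t}$. Each tree starts with weight $d$, and attaching a new node preserves its weight. A collision in round $t$ removes total weight at most $2b^{1-t}$. By (9), there is a constant $t_0$ such that the rounds after $t_0$ remove total weight at most $\sigma w$ for large $n$.

Suppose also that the graph is simple and satisfies (P4) for a sufficiently small constant $\eta$. The first $t_0$ rounds involve $O(w)$ nodes. The number of pairs revealed in them equals the number of these nodes, minus $w$, plus the number of collisions. Hence these rounds have at most $(1+\sigma)w$ collisions.

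We claim that there are now $f+1$ disjoint groups of trees, each of final weight at least $\sigma w$.

If $w=f+1$, then $\sigma w=1/2$, and there are at most $f+1$ early collisions. Each costs a given tree weight at most $1$. Indeed, if the collision uses a point of its root, then the other point is in a different tree, since there are no loops or double edges. Otherwise the cost is at most $2/b<1$. Every tree thus retains weight at least $2f-(f+1)-1/2\ge\sigma w$.

If $w\ge2d(f+1)$, the total final weight is at least $dw-2(1+\sigma)w-\sigma w\ge w$. Each tree has weight at most $d\le\sigma w$. We can therefore form $f+1$ groups greedily, each with weight between $\sigma w$ and $2\sigma w=w/(f+1)$. This proves the claim.

*Step 2: Joining the trees.* Condition only on the pairs revealed so far, and suppose that they yield such groups. All unpaired points of the trees belong to generation $l-1$. We can thus mark $M=\lceil\sigma wb^{l-1}\rceil$ of them in each group.

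Make $N=\lfloor n/(8(f+2))\rfloor$ trials. In each, choose a node with no revealed pair and reveal the partners of $f+1$ of its points. The trial succeeds if, for every $r$, the $r$th partner is a marked point of group $r$. The chosen node is then a center, since the trees are disjoint and have depth at most $l-1$.

The trials touch at most $n/8$ new nodes and reveal at most $n/8$ pairs. Untouched nodes therefore remain available, and each pair uses a marked point of a given group with probability at most $2M/(dn)$. Since $M\ge w\sqrt n$ for large $n$, a given group loses at least $M/2$ marked points with probability at most $(e/8)^{M/2}\le n^{-3w}$.

As long as no group has suffered such a loss, each trial succeeds with conditional probability at least $p=(M/(2dn))^{f+1}$. By (2),
$$Np\ge c_1b^{(f+1)C}w^{f+1}\ln n,$$
where $c_1>0$ depends only on $f$. Choose $C$ so that $c_1b^{(f+1)C}\ge24$. By the Chernoff bound, the probability that no group suffers such a loss and yet fewer than $w^{f+1}\ln n$ trials succeed is at most $e^{-Np/8}\le n^{-3w}$.

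*Step 3: The union bound.* For a fixed $W$, the probability that the graph is simple, satisfies (P4), and gives $W$ too few centers is at most $(l+f+2)n^{-3w}$. There are at most $n^w$ sets of size $w$. The sum over all admissible $w$ tends to zero, which completes the proof. ∎
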